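# Solving Nonlinear Monotone Equations with Almost Linear Storage and Quasi-Polynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz, with a zero within distance $R$ of the starting point. Assume that $L$ and $R$ are known, and put $\kappa=\max\{16,n,LR/\epsilon\}$. For every fixed $\delta>0$ we construct a randomized derivative-free algorithm that finds a point with $\|g(x)\|\le\epsilon$ with probability at least $2/3$. It keeps $O(n^{1+\delta}\log^3\kappa)$ bits between evaluations of $g$ and uses $(n\log\kappa)^{O(\log\log\kappa)}$ evaluations. Neither differentiability nor a potential is assumed. The algorithm recomputes its preconditioner from values of $g$ instead of storing it. Computation between evaluations is not counted, and the constants depend on $\delta$.

**Mathematics Subject Classification:** 65H10, 65K05, 47H05, 68Q25

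**Keywords:** nonlinear monotone equations; derivative-free method; low storage; evaluation complexity

## 1 Introduction

We consider the system

$$g(x)=0,\qquad x\in\mathbb R^n,\tag{1}$$

where $g$ is Lipschitz and monotone, that is, $\langle g(x)-g(y),x-y\rangle\ge0$ for all $x,y$. Newton, quasi-Newton and cutting-plane methods for (1) keep an $n\times n$ matrix. In return, cutting-plane methods need only polynomially many evaluations in $n$ and $\log(1/\epsilon)$ [7, 10]. The derivative-free methods built on the hyperplane step of Solodov and Svaiter [12] keep only a few vectors. Examples are [6, 16] and the modified Liu–Storey method of Hu and Wei [5].

The model for the latter method is linear conjugate gradients, which keeps a few vectors and, in exact arithmetic, stops after $n$ steps however badly the system is conditioned. For nonlinear equations, the best guarantee known to us with a few vectors is $O(LR/\epsilon)$ evaluations [14]. We ask whether this polynomial dependence can be removed without storing a matrix.

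It can. Theorem 2.9 shows that, for fixed $\delta>0$, $n\ge2$ and $\kappa=\max\{16,n,LR/\epsilon\}$, a randomized algorithm with $O(n^{1+\delta}\log^3\kappa)$ bits needs only

$$(n\log\kappa)^{O(1+\log(\log\kappa/\log n))}\tag{2}$$

evaluations. We count storage as Woodworth and Srebro [13] do: only the state carried from one evaluation to the next is charged.

For convex minimization, Marsden et al. [8] proved that the optimal number of evaluations requires superlinear storage. Recent trade-offs for minimization and feasibility appear in [9, 15]. Blanchard, Zhang and Jaillet [3] solve feasibility problems with $O((n^2/p)\log(1/\epsilon))$ bits and $O((C(n/p)\log(1/\epsilon))^p)$ queries. With almost linear storage, this is exponential in a power of $n$. Blanchard [2] treats separation oracles whose answers may change over time. For $\epsilon\ge\exp(-n^{o(1)})$, he shows that randomized algorithms with $n^{5/4-\delta}$ bits cannot avoid a polynomial dependence on $1/\epsilon$. By (2), this obstruction does not extend to Lipschitz monotone equations.

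Our method stores a short list of points and rebuilds a preconditioner from values of $g$ near them. The main tool, Lemma 2.5, finds one point near which about $r/4$ independent values can be read off, by solving an auxiliary equation in dimension $r$. Since $g$ need not be a gradient, there are no level sets to describe its geometry, and its skew part can be much larger than its symmetric part. Lemmas 2.2, 2.4 and 2.7 deal with these two difficulties.

Several ingredients are borrowed. Trading storage for recursive computation occurs in [3]. It is noted in [2, §3.1] that random queries near a vertex reveal many affine pieces. Random tilting and mixed discriminants come from Alexandrov's theory of convex functions. Area estimates for monotone graphs are developed in [1]. The final reduction of randomness is Newman's [11].

Section 2 gives the algorithm and its analysis. Section 3 compares costs, and Section 4 concludes.

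## 2 Algorithm

We write $B(c,\rho)$ for a closed ball, $\operatorname{sym}A$ and $\operatorname{skew}A$ for the two parts of a matrix, and $\sigma_j(A)$ for its $j$th largest singular value.

Let $\mathcal G(n,\kappa)$ be the class of 1-Lipschitz, $\kappa^{-1}$-strongly monotone maps on $\mathbb R^n$ whose zero $x^*$ lies in $B(0,1)$. To *solve* such an equation is to find $x$ with $\|g(x)\|\le\kappa^{-2}$, which implies $\|x-x^*\|\le\kappa^{-1}$. Fix integers $k,m,q$ with

$$n\le m^k,\qquad m\le q,\qquad n\log\kappa\le q\le\kappa,\tag{3}$$

where $q$ exceeds a constant depending on $k$. Put $\ell=1+\log(\log\kappa/\log q)$.

The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le q^Cb$. "With high probability" means with probability $1-O(q^{-10})$. Until Theorem 2.9, random variables are taken from a read-only tape and can be read again.

**Frames.** A *frame* is an invertible matrix $Z$. Working *in the frame* $Z$ means replacing $g$ by $Z^Tg(Z\,\cdot)$. This preserves monotonicity, skewness, and inner products of values with points.

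For a strongly monotone Lipschitz map $g$ put

$$g_\pm(x,w)=\tfrac12\big(g(x+w)\pm g(x-w)\big).$$

The map $(g_+,g_-)$ is strongly monotone on $\mathbb R^{2n}$. Let $\bar x(w)$ solve $g_+(x,w)=0$, and let $\bar g(w)=g_-(\bar x(w),w)$. Then $\bar g$ is odd, continuous and strongly monotone. Our substitute for a level set is the compact, symmetric, star-shaped set

$$K=\{w:\langle\bar g(w),w\rangle\le1\}.$$

The *canonical frame* consists of $n$ vectors of $K$ with maximal determinant. It is used only in the analysis. In this frame $\pm e_j\in K\subset[-1,1]^n$. In the same frame, define

$$S=\operatorname{skew}[\bar g(e_1),\dots,\bar g(e_n)],\qquad b(x)=g(x)-S(x-x^*).$$

A point and a frame $(c,Z)$ are *$\Lambda$-good* if, in the canonical frame, $\|Z\|$, $\|Z^{-1}\|$ and $\|c-x^*\|$ are at most $\Lambda$, and $\|b\|\le\Lambda$ on $B(c,1/\Lambda)$.

Frames are never stored. Their entries are supplied by subroutines, and the stored data of such a subroutine is its *code*.

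**Algorithm 2.1.**

Step 0: Replace $g$ by $g+I-\Pi$, where $\Pi$ is the projection onto $B(0,1)$. Set $c=0$ and $Z=I$.

Step 1: Stop if $c$ solves the original equation.

Step 2: Replace $g$ by $2g$.

Step 3: From $(c,Z)$ obtain a $q^C$-good pair $(c',E)$ by Lemma 2.4. The subroutine for $E$ calls the one for $Z$.

Step 4: From $(c',E)$ compute the code of a frame $Z'$ by Lemma 2.7. Its subroutine calls neither $E$ nor $Z$.

Step 5: Erase the old code, set $(c,Z):=(c',Z')$, and go to Step 1.

**Rounding.** We describe the procedures in exact arithmetic. All Lipschitz constants, inverse moduli of strong monotonicity, and norms of matrices and required inverses are at most $\kappa^{O_k(1)}$. Deterministic rounding to $O_k(\log\kappa)$ bits therefore makes the errors negligible in every estimate below.

These errors do not build up from one frame to the next. A computed frame is defined to be the output of its subroutine, which is the same at every call, and later steps use only the bounds proved for it. For the same reason, it suffices that values of $g$ have error $\kappa^{-C_k}$, for a large constant $C_k$, provided equal queries receive equal answers. Any procedure that exceeds its stated resources is aborted.

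The main theorem uses the following assumption.

**Assumption A.** (i) The map $g$ is monotone on $\mathbb R^n$ and has a zero within a known distance $R$ of a given point $x_0$.
(ii) It is Lipschitz with a known constant $L$.

### 2.1 Improving a frame

**Lemma 2.1.** *Suppose a subroutine supplies the $O_k(\log\kappa)$-bit entries of an invertible matrix of order $O(n)$. Each entry of its inverse can be computed to working precision with $q^{O(1)}$ calls and $O_k(n\log\kappa)$ further bits. The same holds for its Cholesky factor, if it is positive definite.*

*Proof.* These entries are given by minors, so it suffices to compute integer determinants. Modulo a prime exceeding the order, compute the traces of the powers by repeated matrix–vector products, and apply Newton's identities. This needs $O(n)$ residues. Combine $O_k(n\log\kappa)$ such primes, one at a time, by Chinese remaindering. □

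We often use the following fact. Let $F$ be monotone, with $\|F\|\le M$ on a set $X$ whose convex hull contains $B(c,\rho)$. Then for every $p$,

$$\rho\|F(p)\|\le\langle F(p),p-c\rangle+M\sup_{p'\in X}\|p'-p\|.\tag{4}$$

Indeed, $\langle F(p),p'-p\rangle\le M\|p'-p\|$ for $p'\in X$, and we take convex combinations. In particular, (4) bounds $F$ on $B(c,\rho/2)$.

Call $(x,w)$ *balanced* if, in the canonical frame,

$$\langle g_-(x,w),w\rangle\le1,\qquad\langle g_+(x,w),x-p\rangle\le\tfrac12\quad\text{for all }p\in B(x^*,5\sqrt n).\tag{5}$$

**Lemma 2.2.** *The following hold in the canonical frame.*

*(a) If $(x,w)$ is balanced, then $w\in3K$ and $x-x^*\in4K$, and $\|g_+\|$, $\|g_--Sw\|$, $\|S(x-x^*)\|$ are all $\lesssim1$. If $2w\in K$, the second condition in (5) implies the first.*

*(b) $K$ contains a ball about $0$ of radius $\gtrsim1$.*

*(c) Let $(x_j,w_j)$, $j=1,\dots,n$, be balanced, with $\|[w_1,\dots,w_n]^{-1}\|\lesssim1$. Let $c$ be the mean of the $x_j$. Then $\|g(c)\|\lesssim1$, and $\|b\|\lesssim1$ on a ball about $c$ of radius $\gtrsim1$.*

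*(d) If $(c,Z)$ is $\Lambda$-good for $g$, it is $(q\Lambda)^{O(1)}$-good for $2g$. Moreover, $\langle g_-(c,w),w\rangle\le1$ implies $\|w\|\le(q\Lambda)^{O(1)}$.*

*Proof.* Averaging the monotonicity inequalities between $p$ and $x\pm w$ gives

$$\langle g(p),x-p\rangle\le\langle g_+,x-p\rangle+\langle g_-,w\rangle.\tag{6}$$

For any $w'$ write $x'=\bar x(w')$ and $y'=\bar g(w')$, so that $g(x'\pm w')=\pm y'$. Monotonicity of $(g_+,g_-)$ gives

$$\langle g_-,w'\rangle+\langle y',w\rangle\le\langle g_-,w\rangle+\langle y',w'\rangle+\langle g_+,x-x'\rangle.\tag{7}$$

Adding (6) at $p=x'+w'$ to $\langle y',x'-w'-x^*\rangle\le0$ gives

$$\langle y',x-x^*\rangle\le\langle g_-,w\rangle+2\langle y',w'\rangle+\langle g_+,x-x'-w'\rangle.\tag{8}$$

(a) First take $w\in K$ and $x=\bar x(w)$. In (8), choose $w'$ on the ray through $x-x^*$ with $\langle y',w'\rangle=1$. This gives $\bar x(w)-x^*\in3K$. Hence (5) applies to $p=x'$ and $p=x'+w'$ whenever $w'\in K$.

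For a balanced pair and $w'\in K$, (7) and (8), applied to $\pm w'$, now yield

$$|\langle g_-,w'\rangle+\langle y',w\rangle|\le3,\qquad|\langle y',x-x^*\rangle|\le4.\tag{9}$$

Choosing $w'$ on the rays through $w$ and $x-x^*$ gives the two inclusions. Then (5) gives $\|g_+\|\le1$.

Let $Y=[\bar g(e_1),\dots,\bar g(e_n)]$. By (9) for the pairs $(\bar x(e_i),e_i)$, we have $\|\operatorname{sym}Y\|\lesssim1$. Taking $w'=e_j$ in (9) bounds $g_-+Y^Tw$ and $Y^T(x-x^*)$, which gives the remaining estimates. The last assertion is (7) with $w'=2w$.

(b) The monotone map $\bar g-S$ has norm $\lesssim1$ at $\pm e_j$. By (4), $\langle\bar g(w),w\rangle\lesssim\|w\|$ on $B(0,1/(2\sqrt n))$.

(c) By (a), $\|b(x_j\pm w_j)\|\lesssim1$ and $\|S(c-x^*)\|\lesssim1$. The convex hull of the points $x_j\pm w_j$ contains all $c\pm w_j/n$. Apply (4).

(d) The set $K'$ belonging to $2g$ satisfies $K/2\subset K'\subset K$. So the two canonical frames differ by factors $\lesssim1$. The new skew matrix $S'$ satisfies $\|S'-2S\|\lesssim1$, by (a) applied to both maps on $K'$. This proves the first assertion.

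For the second, (6) with $x=c$ and $p\in B(c,1/\Lambda)$ bounds $\|g_+-S(c-x^*)\|$ by $\Lambda^{O(1)}$. Also

$$\langle S(c-x^*),c-x'\rangle=\langle c-x^*,S(x'-x^*)\rangle.$$

Thus $\langle g_+,c-x'\rangle\le(q\Lambda)^{O(1)}$ for $w'\in K$. Apply (7) with $w'$ on the ray through $w$ and $\langle y',w'\rangle=1$. □

The next lemma is a forward–backward method with normalized steps. Its cost depends neither on the Lipschitz constant nor on the size of the skew part.

**Lemma 2.3.** *Let $\Lambda\ge10$. Let $F=F_0+F_1$ be continuous and $\Lambda^{-1}$-strongly monotone, where $F_1$ is affine with skew linear part. Suppose some $p\in B(x_0,\Lambda)$ has $\|F(p)\|\le\Lambda$ and $\|F_0\|\le\Lambda$ on $B(p,1/\Lambda)$. Put $\alpha=\Lambda^{-17}/16$ and*

$$x_{j+1}=x_j-t_j\big(F_0(x_j)+F_1(x_{j+1})\big),\qquad t_j=\frac{\alpha}{1+\|F_0(x_j)\|}.$$

*After $\Lambda^{O(1)}$ steps, $\sum t_jx_j/\sum t_j$ is within $1/\Lambda$ of the zero $z$ of $F$.*

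*Proof.* We have $\|z-p\|\le\Lambda^2$ and $\|F_1(p)\|\le2\Lambda$. By (4),

$$\langle F(x),x-p\rangle\ge\|F_0(x)\|/\Lambda-1-3\Lambda\|x-p\|.$$

At $x=z$ this gives $\|F_1(z)\|=\|F_0(z)\|\le4\Lambda^4$. Let $\theta=\Lambda^{-8}$ and $z'=(1-\theta)z+\theta p$. Then $\|F_1(z')\|\le4\Lambda^4$ and

$$\langle F(x),x-z'\rangle\ge\frac{\|x-z\|^2}{2\Lambda}+\frac{\theta(1+\|F_0(x)\|)}{\Lambda}-5\theta\Lambda^3.$$

Using skewness, we obtain

$$\begin{aligned}\|x_{j+1}-z'\|^2&\le\|x_j-z'\|^2-2t_j\langle F(x_j),x_j-z'\rangle+t_j^2\|F_0(x_j)+F_1(z')\|^2\\&\le\|x_j-z'\|^2-\alpha\theta/\Lambda-(t_j/\Lambda)\big(\|x_j-z\|^2-10\Lambda^{-4}\big).\end{aligned}$$

Summing over at least $\Lambda\|x_0-z'\|^2/(\alpha\theta)$ steps gives $\sum t_j(\|x_j-z\|^2-10\Lambda^{-4})\le0$. Convexity finishes the proof. □

**Lemma 2.4.** *Let $(c,Z)$ be $\Lambda$-good, with $q\le\Lambda\le q^{O_k(1)}$. With high probability we obtain a $q^C$-good pair $(c',E)$, where $C$ does not depend on $k$. Computing $c'$ or an entry of $E$ takes $q^{O_k(1)}$ evaluations and calls to $Z$, and $O_k(n\log\kappa)$ further bits.*

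*Proof.* Call a frame *$\lambda$-inscribed* if $B(0,4)\subset K\subset B(0,\lambda)$ in that frame. By Lemma 2.2(b), a known multiple of $Z$ is $\Lambda^{O(1)}$-inscribed. We work in a $\lambda$-inscribed frame and construct a $q^C\lambda^{7/8}$-inscribed one. By Lemma 2.2(a), balanced pairs satisfy

$$|\langle g_--Sw,u\rangle|\lesssim1\quad(u\in K),\qquad\|g_--Sw\|\lesssim1.\tag{10}$$

Finite differences at $c$ give a skew matrix $S_0$ with $\|S_0-S\|\le\Lambda^{O(1)}$. For any skew $S'$ this close to $S$, parameters $\mu,\rho$ between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$, and $\|\theta\|\le1$, consider

$$g_+(x,w)+\nu(x-c)=0,\qquad g_-(x,w)-S'w=\mu(\rho\theta-w).\tag{11}$$

The first equation gives $\langle g_+,x-p\rangle\le\nu\|p-c\|^2/4$. We take $\nu=\Lambda^{-C}$ so small that it implies the second condition in (5).

Lemma 2.3 solves (11) to any accuracy $\Lambda^{-O(1)}$ in $\Lambda^{O(1)}$ steps. Start at $(c,0)$ and use $F_1(x,w)=(g(c)+S_0(x-c),0)$. By Lemma 2.2(c), the hypotheses hold, with a power of $\Lambda$, at $p=(n^{-1}\sum_j\bar x(e_j),0)$.

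After $x$ is eliminated, $w$ is the resolvent of an odd monotone map, evaluated at $\rho\theta$. With $\theta$ uniform on the unit sphere, put

$$D=(n/\rho)\,\mathbb E[w\theta^T].$$

This is the mean Jacobian of the resolvent over $B(0,\rho)$, so $\|2D-I\|\le1$. An average over $\Lambda^{O(1)}$ samples approximates $D$ to accuracy $\Lambda^{-O(1)}$ with high probability. We use this construction twice.

First take $S'=S_0$, $\rho=1$, and $\mu$ a large power of $\Lambda$. By Lemma 2.2(a), the first equation of (11) makes every pair with $\|w\|\le2$ balanced. Hence $\|w-\theta\|\le\Lambda^{O(1)}/\mu$. The matrix $H=\mu(I-D)+S_0$ has $\operatorname{sym}H\succeq0$, and

$$H-S=n\,\mathbb E\big[\big(g_--Sw+(S-S_0)(w-\theta)\big)\theta^T\big].$$

By (10), $\|H-S\|\lesssim1$ and $\|(H-S)^Tu\|\lesssim1$ for $u\in K$. Therefore

$$\|(\operatorname{sym}H)u\|^2\le\|\operatorname{sym}H\|\langle Hu,u\rangle\lesssim\lambda.$$

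So $S_1=\operatorname{skew}H$ satisfies $\|(S_1-S)u\|\lesssim\sqrt\lambda$ on $K$.

Next take $S'=S_1$, $\rho=\lambda^{1/8}$ and $\mu=\rho^{-2}$. Then $\|w\|\le\rho$ and $\langle g_-,w\rangle\le1/4$, so the pairs are balanced. For $u\in K$ we get $|\langle g_--S_1w,u\rangle|\lesssim\rho\sqrt\lambda$. By (11), this gives $\|(I-D)^Tu\|\lesssim\rho^2\sqrt\lambda$. Consequently

$$\|(I-D)u\|^2\le\langle(I-D)u,u\rangle\lesssim\lambda^{7/4}.$$

Let $E_1E_1^T=I+\rho^2DD^T$. For $u\in K$,

$$\|E_1^{-1}u\|\le\|(I-D)u\|+\|u\|/\rho\lesssim\lambda^{7/8}.$$

Since $w\in3K$, the matrices $\rho D$ and $E_1$ map unit vectors to vectors of canonical norm $\lesssim1$. Thus $q^{-C}E_1$ is the required frame.

After $O_k(1)$ repetitions we have a $q^C$-inscribed frame $E$. In this frame solve (11) with the first choice of parameters and $\theta=e_1,\dots,e_n$. Let $c'$ be the mean of the resulting points $x$. Lemma 2.2(a),(c) shows that $(c',E)$ is $q^C$-good. Each repetition adds a bounded number of nested subroutines of cost $\Lambda^{O(1)}$, so Lemma 2.1 gives the stated bounds. □

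### 2.2 One point yields many directions

Using Lemma 2.4 alone would multiply the cost of a frame at every pass through Algorithm 2.1. Step 4 prevents this, and it rests on the following lemma.

**Lemma 2.5.** *Let $N\ge r\ge1$, $M\ge1$ and $t\ge\max\{N,M,10\}$. Let $\varphi_1,\dots,\varphi_N$ be identically distributed random maps of $\mathbb R^r$, each Lipschitz and strongly monotone. Let $\xi_1,\dots,\xi_N$ be standard Gaussian vectors. Let $Y$ have density $\gamma(y)\propto\exp(-\|y-y_*\|/s)$, where $\beta:=4r^3M\sqrt N/s\le1/2$. Assume that all these objects are independent.*

*Put $f_i(x)=\varphi_i(x+\xi_i/t)$, let $X$ solve $\sum_{i=1}^Nf_i(X)=Y$, and let $f_0$ be a fixed continuous map. Then the event*

$$\|X\|\le t,\qquad\max_{i\ge1}\|f_i(X)\|\le M,\qquad\sigma_{\lfloor r/4\rfloor+1}\big([f_i(X)-f_0(X)]_{i=1}^N\big)\le t^{-41}$$

*has probability at most $6\beta^2+1/t$.*

*Proof.* Write $J_i=\nabla f_i(x)$, $F_\lambda=\sum\lambda_if_i$ and $p(\lambda)=\det\sum\lambda_iJ_i$. Let $\nu$ be the measure

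$$\mathbf 1\{\max_{i\ge1}\|f_i(x)\|\le M\}\,\gamma(F_{\mathbf 1}(x))\,dx\,d\mathbb P.$$

By the area formula, the probability in question is $\int_{\mathcal E}p(\mathbf1)\,d\nu$, where $\mathcal E$ is the event with $x$ in place of $X$.

*Repeated indices are negligible.* Suppose $\lambda_i\ge1$ and $\sum(\lambda_i-1)\le s/M$. Then $F_\lambda$ is a bijection, $p(\lambda)\ge0$, and $\gamma(F_{\mathbf1})\le e\,\gamma(F_\lambda)$ on the support of $\nu$. Hence $\|p(\lambda)\|_{L^1(\nu)}\le e$.

Markov's inequality says that a polynomial of degree at most $r$ on an interval of length $l$ satisfies $\sup\|p'\|\le(2r^2/l)\sup\|p\|$. By duality it holds for coefficients in a Banach space. Apply it in at most $r$ variables, each on an interval of length $s/(Mr)$. This gives

$$\|\partial^\alpha p(\mathbf1)\|_{L^1(\nu)}\le e\,(2r^3M/s)^{|\alpha|}.$$

Let $\tilde p$ be the sum of the coefficients of the squarefree monomials of $p$. The constant and linear coefficients of $(\lambda-1)^a$ add up to $(-1)^a(1-a)$. Therefore

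$$\tilde p=\sum_\alpha\partial^\alpha p(\mathbf1)\prod_i\frac{(-1)^{\alpha_i}(1-\alpha_i)}{\alpha_i!}.$$

Terms with some $\alpha_i=1$ vanish. At most $2^jN^{j/2}$ of the remaining terms have $|\alpha|=j$. Thus

$$\|\tilde p-p(\mathbf1)\|_{L^1(\nu)}\le e\sum_{j\ge2}\beta^j\le6\beta^2.\tag{12}$$

*One entry.* Let $u,u'$ be members of a fixed orthonormal basis, and fix $x$. Let $\chi$ indicate that the projection of $f_i(x)$ onto their span lies in a fixed ball of radius $\varrho$. We claim that

$$\mathbb E\big[\chi\,|\langle u,J_iu'\rangle|\big]\le3t\varrho.\tag{13}$$

Condition on $\varphi_i$ and on the part of $\xi_i$ orthogonal to the span. The projection is then a monotone Lipschitz function $\psi$ of a planar Gaussian vector $\zeta$. If $u=u'$, add a dummy coordinate with zero value.

A monotone $2\times2$ matrix $J$ with skew entry $a$ satisfies $\det(I+J)\ge1+\operatorname{tr}J+a^2\ge\|J\|$. The area formula for the injective map $\zeta+\psi(\zeta)/\varrho$ therefore gives

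$$\int_{\|\zeta\|\le\rho}\chi\,\|\nabla\psi\|\,d\zeta\le\pi\varrho(\rho+1)^2.$$

Integrating against $\rho e^{-\rho^2/2}d\rho/(2\pi)$ gives $\mathbb E[\chi\|\nabla\psi\|]\le3\varrho$, which proves (13).

*Distinct indices.* Put $r_0=\lfloor r/4\rfloor$. On $\mathcal E$, the columns $f_i(x)-f_0(x)$ lie within $t^{-41}$ of a subspace of dimension $r_0$. Choose a basis of maximal volume among their projections. This gives a set $I$ of at most $r_0$ columns whose span is within $t^{-40}$ of every column.

Fix $x$ and $I$, and condition on $(\varphi_i,\xi_i)_{i\in I}$. Take an orthonormal basis whose last $r-r_0$ vectors are orthogonal to that span. In this basis $\tilde p$ is a signed sum of at most $N^rr!$ products of $r$ entries. In each product the entries come from *distinct* matrices $J_i$.

At least $r-3r_0\ge r/4$ factors have $i\notin I$ and involve only the last $r-r_0$ basis vectors. Apply (13) to these with $\varrho=t^{-40}$, and to the other factors with $i\notin I$ with $\varrho=M$. Bound a factor with $i\in I$ by $\|J_i\|$. By (13), its expectation on $\{\|f_i(x)\|\le M\}$ is at most $3tMr^2$.

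There are at most $t^r$ sets $I$. Independence gives

$$\mathbb E[\mathbf1_{\mathcal E}|\tilde p|]\le t^rN^rr!\,(3tMr^2)^r\,t^{-10r}\le(3t^{-3})^r.$$

Since $\gamma\le1$, integration over $\|x\|\le t$ gives $\int_{\mathcal E}|\tilde p|\,d\nu\le(6t^{-2})^r\le1/t$. Combine this with (12). □

### 2.3 Encoding a frame

Let $(c',E)$ be $q^C$-good, and put $G(w)=g_-(c',w)$. We work in the *reference frame* $q^{-C'}E$, with a sufficiently large absolute constant $C'$. In this subsection $S$ denotes the computable matrix $\operatorname{skew}[G(e_1),\dots,G(e_n)]$, and $G_0=G-S$. Goodness and Lemma 2.2(d) give a fixed power $M\ge q^2$ of $q$ such that

$$\|G_0(w)\|\le M\quad(\|w\|\le1),\qquad\langle G(w),w\rangle\ge\|w\|/M\quad(\|w\|\ge M).\tag{14}$$

The parameters $\eta^{-1}$ and $N$ will be fixed powers of $q$. Let $Q\succeq\eta^{-2}I$, and let $Z$ be the Cholesky factor of $Q^{-1}$, formed in the original coordinates. Define $A$ by $AZe_j=G(Ze_j)$. Then

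$$\|Z\|\le\eta,\qquad\|(A-S)Z\|\le M\sqrt n.\tag{15}$$

A *sample* consists of $z_i=Z\xi_i$, $i=1,\dots,N$, with fresh standard Gaussian vectors $\xi_i$. With high probability, all $\|\xi_i\|\le q$ and $\|\sum\xi_i\|\le q\sqrt N$.

Given a sample and three vectors $p,v,v^*$, define

$$h(w)=G(w-\theta v)+\theta v^*,\qquad a_i=h(p+z_i)-h(p)-Az_i.\tag{16}$$

Here $\theta=\theta(w)$ is the least nonnegative number with $\langle G(w-\theta v),v\rangle+\langle v^*,w\rangle\le3M^3$. It exists by strong monotonicity and is found by bisection. This line search keeps the values bounded where $G$ is very steep.

Finally, put $\Phi_t(P)=\log\det(I+t^{89}P^{-1})$. This is nonnegative, and it decreases as $P$ increases.

**Lemma 2.6.** *There are choices of $\eta,N$ and an absolute constant $C_0$ with the following property. Let $t\ge q^{C_0}$ and $T\ge t^{90}$. Let $P\succeq Q$ satisfy $T|\langle Au,u\rangle|\le\langle Pu,u\rangle$ for all $u$, and suppose $P$ has at least $r\ge1$ eigenvalues at most $t$. By solving two strongly monotone equations in dimension $r$, we find $p,v,v^*$ such that, with high probability,*

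$$\|a_i\|\le50M^3,\qquad\Phi_t\Big(P+T^2\sum_ia_ia_i^T\Big)\le\Phi_t(P)-r/4.$$

*Proof.* *A subspace.* Multiply a Cholesky factor of $P^{-1}$ by an $n\times r$ Gaussian matrix, obtaining $V$. With high probability,

$$\|P^{1/2}V\zeta\|\le q^2\|\zeta\|,\qquad\|V\zeta\|\ge q^{-12}t^{-1/2}\|\zeta\|\qquad\text{for all }\zeta.$$

For the second bound, project onto the $r$ lowest eigenvectors of $P$. An $r\times r$ Gaussian matrix has least singular value below $\varepsilon$ with probability at most $r^{3/2}\varepsilon$.

Orthonormalize $V$ to get $U$, and put $\mu=t^{-43}$. Then $U^TPU\preceq t^2I$, and so

$$Q^{-1}\succeq P^{-1}\succeq t^{-2}UU^T,\qquad\|\operatorname{sym}U^TAU\|\le t^2/T\le\mu/2.\tag{17}$$

*The first equation.* The map $f(x)=U^T(G-A+\mu I)(Ux)$ is $\mu/2$-strongly monotone. By (14), $\|f^{-1}(y)\|\le M$ when $\|y\|<1/M$. Put

$$\delta_0=\frac1{Mq},\qquad\delta_1=\frac{\delta_0}{Mq^{14}},\qquad\delta_2=\frac{\delta_1}{Mq^3}.$$

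Draw $y_0$ uniformly from $[-\delta_0,\delta_0]^r$. Compute $x_0=f^{-1}(y_0)$, $v=Ux_0$ and $v^*=Sv$.

The nonnegative numbers

$$\Delta_j=\langle f^{-1}(y_0+\delta_1e_j)-f^{-1}(y_0-\delta_1e_j),e_j\rangle$$

have mean at most $2M\delta_1/\delta_0$. With high probability they are all at most $q^{-3}$. For $y\in B(y_0,\delta_2)$, monotonicity between $y$ and $y_0\pm\delta_1e_j$ gives

$$|\langle f^{-1}(y)-x_0,e_j\rangle|\le\Delta_j+2M\delta_2/\delta_1.$$

Thus, for $e=\pm e_j$, the points $x_e=f^{-1}(y_0+\delta_2e)$ lie within $q^{-2}$ of $x_0$.

*The map $h$.* We have $h(w)-Sw=G_0(w-\theta v)$, and the condition defining $\theta$ is $\langle G_0(w-\theta v),v\rangle\le3M^3$. Equality holds when $\theta>0$. Hence, for any two points,

$$(\theta-\theta')\langle G_0(w-\theta v)-G_0(w'-\theta'v),v\rangle\ge0,$$

and $h$ is monotone.

If $\|w-v\|\le1/2$, then $\theta\le1$. Applying (4) on $B(w-v,1/2)$ gives

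$$\|h(w)-Sw\|\le10M^3\qquad(\|w-v\|\le1/2).\tag{18}$$

Also $\langle G_0(Ux_e),Ux_e\rangle\le\langle f(x_e),x_e\rangle\le1$. By (4), $\|G_0(Ux_e)\|\le3M^2$, so $h(Ux_e)=G(Ux_e)$.

*The second equation.* Take a sample, put $z_0=0$, and let

$$f_i(x)=U^T(h-A+\mu I)(Ux+z_i).$$

Draw $Y$ as in Lemma 2.5, with $y_*=Ny_0$ and $s=N\delta_2/q^3$. Solve $\sum_{i\ge1}f_i(X)=Y$, and set $p=UX$. With high probability, $\|Y/N-y_0\|\le4\delta_2/q^2$.

We show that $X$ is close to $x_0$. Let $X'$ solve the variational inequality for $\sum_{i\ge1}f_i-Y$ on $B(x_0,1/4)$. By monotonicity of $h-S$, together with (15), (17) and (18),

$$\Big\langle\frac1N\sum_{i\ge1}f_i(X')-f(x_e),\,X'-x_e\Big\rangle\ge-13M^3\eta q-\frac{(M\sqrt n+1)q}{\sqrt N}.$$

Choose $\eta^{-1}$ and $N$ so large that $\eta q\le1/4$ and the right side is at least $-\delta_2/q^2$. The variational inequality lets us replace the average on the left by $Y/N$. It follows that $\langle e,X'-x_e\rangle\le3/q^2$ for every $e$. So $\|X'-x_0\|\le4\sqrt r/q^2<1/4$, and $X'=X$.

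By (15) and (18), both $\|a_i\|$ and $\|f_i(X)-f_0(X)\|$ are at most $21M^3$. The mean of the $f_i(X)$ is $Y/N$, so $\|f_i(X)\|\le50M^3$.

By (17), $z_i$ is distributed as the sum of $U\xi_i'/t$, with $\xi_i'$ standard Gaussian, and an independent vector. Lemma 2.5 therefore applies with the bound $50M^3$. Increase $N$ so that $\beta\le q^{-5}$, and then choose $C_0$ so that $t\ge50M^3Nq^{30}$. Since $U^Ta_i=f_i(X)-f_0(X)-\mu U^Tz_i$, with high probability

$$\sigma_\rho\big(U^T[a_1,\dots,a_N]\big)\ge t^{-42},\qquad\rho=\lfloor r/4\rfloor+1.$$

*The decrease.* Multiply $[a_1,\dots,a_N]$ by the corresponding $\rho$ right singular vectors, obtaining $W$. Then $WW^T\preceq\sum a_ia_i^T$, $\|W\|\le t$ and $\sigma_\rho(U^TW)\ge t^{-42}$. By the determinant lemma and (17),

$$\begin{aligned}\Phi_t(P)-\Phi_t(P+t^{87}WW^T)&=\log\frac{\det(I+t^{87}W^TP^{-1}W)}{\det(I+t^{87}W^T(P+t^{89}I)^{-1}W)}\\&\ge\rho\log\frac{1+t}2\ge\frac r4.\end{aligned}$$

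As $T^2\ge t^{87}$, the lemma follows. □

**Lemma 2.7.** *Given a $q^C$-good pair $(c',E)$, we can compute a code of $O_k(\ell m\log\kappa)$ vectors defining a frame $Z'$. With probability $1-O(q^{-6})$, the pair $(c',Z')$ is $q^{O_k(1)}$-good. An entry of $Z'$ is computed from the code, without $E$, using $q^{O_k(\ell)}$ evaluations and $O_k(\ell n\log\kappa)$ further bits.*

*The construction solves at most $q^4$ equations in classes $\mathcal G(r,\kappa^{O_k(1)})$, with $r\le\min\{n,m^{k-1}\}$. Each evaluation of one of their maps, and all the remaining work, takes $q^{O_k(\ell)}$ evaluations of $g$ and calls to $E$.*

*Proof.* We proceed in phases. At the start of each phase,

$$\eta^{-2}I\preceq Q\preceq\Gamma I$$

in the reference frame, with $\Gamma$ known. Initially $Q$ is $\kappa^CI$ in the original coordinates, and $\Gamma=\kappa^{O(1)}$.

Put $T=t_k=\Gamma^{1/3}$ and $t_j=t_{j+1}^{1/90}$. Enlarge $C_0$ if necessary. If $t_0<q^{C_0}$, stop and let $Z'$ be the current factor $Z$. Then $\Gamma=q^{O_k(1)}$, as required. Otherwise perform the following phase.

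*The symmetric part.* Take a sample, put $d(z)=G(z)-Az$, and set

$$P=2Q+T\operatorname{sym}A+2T^2\sum_id(z_i)d(z_i)^T.\tag{19}$$

We claim that, with high probability, for all $u$,

$$\langle Au,u\rangle\ge-2\|Q^{1/2}u\|\max_i|\langle d(z_i),u\rangle|.\tag{20}$$

Suppose $\|Q^{1/2}u\|=1$ and $a=-\langle Au,u\rangle>0$. Monotonicity gives $\langle d(z+u)-d(z),u\rangle\ge a$. So $z$ or $z+u$ belongs to the set $\{|\langle d(\cdot),u\rangle|\ge a/2\}$. The laws of $z$ and $z+u$ have total variation distance below $0.4$. Hence this set has probability at least $0.3$.

These sets are preimages of complements of slabs, so they have VC dimension $O(n)$. By the $\varepsilon$-net theorem [4], $O(n+\log q)$ independent points meet all such sets of probability at least $0.3$, with high probability. This proves (20).

By (20) and $2ab\le a^2+b^2$, we have $P\succeq Q$ and $T|\langle Au,u\rangle|\le\langle Pu,u\rangle$. Both properties persist when $P$ increases. By (15), we also have $P\preceq3Q+q^CT^2I$.

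*The rounds.* For $j=k-1,\dots,0$, run the procedure of Lemma 2.6 a total of $O(m\log\kappa)$ times, with $t=t_j$ and $r=m^j$. Skip values with $r>n$. If all $\|a_i\|\le50M^3$ in a round, store $(p,v,v^*)$ and add $T^2\sum a_ia_i^T$ to $P$. Otherwise discard the round.

Before stage $j$, at most $m^{j+1}$ eigenvalues of $P$ are at most $t_{j+1}$. For $j=k-1$ this follows from (3). Given this property, $P\succeq I$ and $t_{j+1}\ge nt_j^{89}$ imply

$$\Phi_{t_j}(P)\le1+O(m^{j+1}\log\kappa).$$

As long as at least $m^j$ eigenvalues are at most $t_j$, each round lowers $\Phi_{t_j}$ by at least $m^j/4$. Therefore fewer than $m^j$ such eigenvalues remain after the stage. This continues the induction, and at the end

$$t_0I\preceq P\preceq3Q+q^CT^2I\preceq4\Gamma I.$$

Set $Q:=P/(\eta^2t_0)$ and $\Gamma:=\Gamma/\sqrt{t_0}$. This restores the initial bounds and multiplies $\log\Gamma$ by $1-90^{-k}/6$. There are thus $O_k(\ell)$ phases and $O_k(\ell m\log\kappa)$ rounds. A union bound gives the stated probability.

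*Decoding.* The definition of $A$ and formulas (16) and (19) have the same form in every frame. We store $c'$, the triples and their tape addresses, and evaluate these formulas in the original coordinates. They involve neither $E$, $S$ nor $U$. By Lemma 2.1, an entry of each new $Q$ needs $q^{O(1)}$ evaluations and entries of the preceding $Q$. This gives the decoding cost and storage.

The auxiliary maps use only the current matrices and $E$. Their Lipschitz constants, inverse moduli and zeros are bounded by $\kappa^{O_k(1)}$. After rescaling, they belong to the stated classes. □

### 2.4 The complexity bound

**Lemma 2.8.** *Under (3), and with a random tape, every equation in $\mathcal G(n,\kappa)$ can be solved with probability at least $0.9$, using $O_k(nm\log^3\kappa)$ bits and $q^{O_k(\ell)}$ evaluations.*

*Proof.* We use induction on $k$. For $k=0$ we have $n=1$, and bisection suffices. For $k\ge1$ run Algorithm 2.1.

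Step 0 preserves the zero. The new map is 2-Lipschitz and satisfies $\langle g_-(x,w),w\rangle\ge\|w\|^2-\|w\|$. Hence $B(0,1/2)\subset K\subset B(0,2)$, and $(0,I)$ is $q^C$-good.

By Lemmas 2.2(d), 2.4 and 2.7, the pair is $q^{O_k(1)}$-good at every pass. The exponent does not grow, because Lemma 2.4 always returns the same absolute exponent.

After $j$ passes, $K\subset B(0,\sqrt{\kappa2^{-j}})$ in the original coordinates. So $\|c-x^*\|\lesssim\sqrt{\kappa2^{-j}}$, and $O(\log\kappa)$ passes suffice.

Solve the auxiliary equations by the induction hypothesis. Replace $\kappa$ and $q$ by the same fixed power of each, which leaves $\ell$ unchanged. Residuals can be checked, so $q$ independent attempts make failure negligible. The total failure probability is $O(q^{-5})$.

Each auxiliary solve makes $q^{O_k(\ell)}$ calls, each costing $q^{O_k(\ell)}$ evaluations. At any time we keep two codes, the subroutine workspaces, and the state of one auxiliary solve. A code has $O_k(\ell nm\log^2\kappa)$ bits, and $\ell=O(\log\kappa)$. The bounds follow. □

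**Theorem 2.9.** *Fix $\delta>0$. Let Assumption A hold, with $n\ge2$, and put $\kappa=\max\{16,n,LR/\epsilon\}$. There is a randomized algorithm that finds $x$ with $\|g(x)\|\le\epsilon$ with probability at least $2/3$. It keeps*

$$O_\delta(n^{1+\delta}\log^3\kappa)$$

*bits between evaluations, including all reused random bits. It makes at most*

$$(n\log\kappa)^{O_\delta(1+\log(\log\kappa/\log n))}\le(n\log\kappa)^{O_\delta(\log\log\kappa)}$$

*evaluations of $g$. Computation between evaluations is unrestricted.*

*Proof.* Normalize $x_0=0$ and $L=R=1$. We may assume $\epsilon\le1$. Let $\hat x$ be the zero of $\hat g(x)=\frac12(g(x)+\epsilon x/2)$. Monotonicity against a zero of $g$ gives $\|\hat x\|\le1$, so $\|g(\hat x)\|\le\epsilon/2$.

Put $k=\lceil1/\delta\rceil$, $m=\lceil n^{1/k}\rceil$, $\hat\kappa=\kappa^{C_k}$ and $q=\lceil n\log\hat\kappa\rceil$, with $C_k$ large. Then $\hat g\in\mathcal G(n,\hat\kappa)$, and (3) holds for $\hat\kappa$. Lemma 2.8 gives a point within $\epsilon/2$ of $\hat x$, with the stated resources.

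It remains to remove the tape, following Newman [11]. The algorithm sees only a table of rounded values on a grid of $2^{O_k(n\log\kappa)}$ points, and success is checked from that table. There are at most $2^{2^{O_k(n\log\kappa)}}$ tables. By Hoeffding's inequality and a union bound, there is a fixed list of $2^{O_k(n\log\kappa)}$ tapes such that at least two thirds of them succeed for each admissible table. Build this list into the algorithm. Then choose one index at random and store it in $O_k(n\log\kappa)$ bits. □

## 3 Comparison of Costs

We report no numerical experiments. The constants are far too large for practical use, and they grow rapidly as $\delta$ decreases. Table 3.1 compares worst-case guarantees under Assumption A.

**TABLE 3.1.** Cost of finding $\|g(x)\|\le\epsilon$

| Method | Storage | Evaluations |
|---|---|---|
| Anchored extragradient [14] | $O(1)$ vectors | $O(LR/\epsilon)$ |
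| Cutting planes [7, 10] | at least $n^2$ numbers | $(n\log\kappa)^{O(1)}$ |
| Theorem 2.9 (randomized, fixed $\delta$) | $O(n^{1+\delta}\log^3\kappa)$ bits | $(n\log\kappa)^{O(\log\log\kappa)}$ |

If $LR/\epsilon=n^s$ with $2\le s\le n$, Theorem 2.9 replaces $n^s$ evaluations by $n^{O_\delta(\log s)}$. If $LR/\epsilon=\exp(n^{0.1})$, it replaces exponentially many evaluations by $n^{O_\delta(\log n)}$, using $O(n^{1.3+\delta})$ bits.

The theorem applies to gradients of smooth convex functions and to the fields of smooth unconstrained convex–concave games. Taking $g=I-T$, it also gives approximate fixed points of nonexpansive maps $T$ of $\mathbb R^n$. In each case a bound on the distance to a solution is required.

## 4 Conclusion

For Lipschitz monotone equations, giving up matrix storage does not force a polynomial dependence on $LR/\epsilon$. For every fixed $\delta>0$, a randomized derivative-free method needs only $O(n^{1+\delta}\log^3\kappa)$ bits and quasi-polynomially many evaluations in $n$ and $\log\kappa$. We do not prove that the exponent $\log\log\kappa$ is necessary. We also do not obtain a deterministic method, or remove the factor $n^\delta$ from the storage.
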